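\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\SU}{\mathrm{SU}(n)}
\newcommand{\su}{\mathfrak{su}(n)}
\newcommand{\Zb}{\overline{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf On the Number of Left-Translations in Time-Periodic\\ Lyapunov Motion Planning on $\mbox{SU}(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable right-invariant driftless system on $\SU$, Silveira, Pereira da Silva and Rouchon reach any goal by switching between finitely many left-translations of a time-periodic fidelity feedback. Their criterion can require $n/2-4$ translations or more. We determine how far this number can be reduced for their feedback. If the translations and the switching tolerance must work for all regular periodic references and all gains, the optimal worst-case number is $\frac{\pi}{2}\sqrt n+O(1)$, for every controllable system. If the translations may depend on the reference and the gains, three suffice for every $n$ and every goal, and two suffice outside a set of goals of Haar measure at most $3/n$. The lower bound relies on references that drive the tracking error to the spurious maxima of the fidelity. The three-step construction uses these maxima as intermediate targets and relies on Fourier analysis on $\SU$. The results are illustrated on multi-qubit gates.
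\end{abstract}

\section{INTRODUCTION}

Let $n\geq2$, let $H_1,\dots,H_m$ be non-zero matrices that generate the Lie algebra $\su$, and let
\begin{equation}\label{sys}
\dot X=\sum_{k=1}^m u_kH_kX,\qquad X(0)=I,
\end{equation}
be the associated controllable system on $\SU$. Given a goal $X_\infty\in\SU$, Silveira, Pereira da Silva and Rouchon \cite{SPR09} make $X(t)$ converge to a periodic trajectory through $X_\infty$. Their feedback increases the fidelity $V(Z)=\Re(\tr Z)$ of the tracking error $Z$. They prove convergence when $V(X_\infty)>\delta$, where $\delta$ is the second largest critical value of $V$. For the other goals they apply $N$ left-translations of the feedback in succession, and they show that $N$ can be taken finite. We ask how small $N$ can be.

The criterion of \cite{SPR09} forces $N\geq n/2-4$ for some goals (Remark~\ref{old}). Its translations have the advantage of being valid for all regular references and all gains. Theorem~\ref{main1} shows that the best worst-case number with this property is $\frac\pi2\sqrt n+O(1)$. The lower bound holds for each system (\ref{sys}) and for arbitrary translations, which need not lie along a path or be approached by the state. The upper bound comes from Theorem~\ref{region}, which identifies, for $n\geq5$, the largest open region of attraction common to all references and gains. Theorem~\ref{main2} shows that, once the reference and the gains are fixed, $N=3$ is enough in every dimension.

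The method of \cite{SPR09} was extended, in local form, to compact semisimple groups in \cite{Ara}. In \cite{SPR14} a two-step procedure on $\mathrm U(n)$ is obtained with a different Lyapunov function, whose feedback is unbounded near the matrices with eigenvalue $-1$. Here the bounded feedback of \cite{SPR09} is kept, and we know of no earlier sharp estimate of $N$ for it. The critical points of $V$, including its spurious maxima for $n\geq5$, are described in \cite{FS,BCC}. Our three-fold product argument adapts that of Gowers \cite{Gow} and Nikolov and Pyber \cite{NP}. For $n$ above an unspecified threshold it could be replaced by the product mixing theorem of \cite{EKLM}; the computation given here covers every $n$.

Section~II derives the main results from two convergence theorems and two lemmas, whose proofs are in the Appendix. Section~III applies them to quantum gates, and Section~IV states what remains open.

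\section{Main Results}

We write $\langle A,B\rangle=\Re\tr(A^\dag B)$ and $\|A\|^2=\langle A,A\rangle$. Integrals on $\SU$ refer to the Haar probability measure. The period $T>0$ is fixed.

\begin{definition}
A \emph{regular reference} is a $T$-periodic solution $R$ of (\ref{sys}), with smooth $T$-periodic controls $u_k^T$, such that the derivatives of all orders $\geq0$ at $t=0$ of
\[
S_k(t)=R^\dag(t)H_kR(t),\qquad 1\leq k\leq m,
\]
span $\su$. A \emph{tuning} is a regular reference together with gains $f_1^2,\dots,f_m^2>0$.
\end{definition}

This is the regularity condition of \cite{SPR09}. Regular references exist by Coron's Return Method (see \cite{Cor} and \cite[Remark~2]{SPR09}).

Put $Z=X_\infty X^\dag R$ and $v_k=u_k^T-u_k$. This $Z$ is the tracking error of \cite{SPR09} conjugated by $X_\infty$, which removes the goal from the dynamics:
\[
\dot Z=Z\sum_kv_kS_k(t),\qquad Z(0)=X_\infty .
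\]
The aim $X(t)-R(t)X_\infty\to0$ is equivalent to $Z(t)\to I$. The feedback \emph{translated by} $\Zb\in\SU$ is $v_k=f_k^2V(\Zb^\dag ZS_k(t))$. Under it, $W=\Zb^\dag Z$ obeys
\begin{equation}\label{aux}
\dot W=W\sum_kf_k^2\,V(WS_k(t))\,S_k(t),
\end{equation}
and $V(W)$ is non-decreasing. Set
\[
\omega=e^{2\pi\imath/n},\qquad \psi_j=2\pi j/n,\qquad J=\lceil n/4\rceil-1 .
\]
We call the integers $|j|\leq J$ \emph{labels}. The local maxima of $V$ are the points $\omega^jI$ with $j$ a label (Lemma~\ref{crit}).

\begin{theorem}\label{conv}
For every tuning, each solution of (\ref{aux}) converges to a critical point of $V$. Each local maximum attracts a neighborhood that is independent of the tuning and of the initial time. The sets
\[
B_j=\{W(0):W(t)\to\omega^jI\},\qquad |j|\leq J,
\]
are open, and their union has measure one.
\end{theorem}

\begin{theorem}\label{region}
Let $n\geq5$, let $\delta_*=(n-2)\cos\frac{\pi}{n-2}$, and let $\mathcal U$ be the connected component of $\{V>\delta_*\}$ containing $I$. For every tuning and initial time, the solutions of (\ref{aux}) that start in $\mathcal U$ converge to $I$. Every open set with this property is contained in $\mathcal U$. Moreover, each non-critical $W$ with $V(W)<\delta_*$ belongs, for some tuning, to a set $B_j$ with $j\neq0$.
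\end{theorem}

Note that $\delta_*<n-2$, whereas $\delta\geq V(\omega I)\geq n-2\pi^2/n$.

\begin{definition}\label{plan}
A \emph{plan} of length $N$ is a list $\Zb_1,\dots,\Zb_N\in\SU$. An \emph{execution} uses the feedback translated by $\Zb_\ell$ on the \emph{stage} $[T_\ell,T_{\ell+1})$, where $0=T_1<\dots<T_{N+1}=\infty$. It \emph{succeeds} if $Z(t)\to I$. It is \emph{$\epsilon$-accurate} if, for each $\ell<N$, $Z(T_{\ell+1})$ is within $\epsilon$ of the limit that $Z$ would have if stage $\ell$ never ended. The plan is \emph{universal} for $X_\infty$ if there is $\epsilon>0$ such that, for every tuning, every $\epsilon$-accurate execution succeeds.
\end{definition}

The plans of \cite[Algorithm~1]{SPR09} are universal. For any plan we put $\Zb_0=X_\infty$ and $D_\ell=\Zb_\ell^\dag\Zb_{\ell-1}$.

\subsection{Universal plans}

Let $n\geq5$ and $X_\infty=e^A\neq I$ with $A\in\su$. Take $N=\lceil\|A\|/2\rceil$ and $\Zb_\ell=e^{(1-\ell/N)A}$. For $0\leq s\leq1$,
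\[
V(e^{sA/N})\geq n-\frac{\|A\|^2}{2N^2}\geq n-2>\delta_* .
\]
Hence $D_\ell=e^{A/N}$ lies in the open set $\mathcal U$, and the plan is universal by Theorem~\ref{region}. If $A$ has minimal norm, the eigenvalues of $-\imath A$ lie in an interval of length $2\pi$, since otherwise the extreme ones could be shifted by $\mp2\pi$. They have mean zero, so $\|A\|\leq\pi\sqrt n$.

For the lower bound we measure a unitary matrix $Y$, with eigenvalues $e^{\imath x_r}$, $|x_r|\leq\pi$, by
\[
L(Y)=\frac1n\sum_{r=1}^n|x_r| .
\]
This function satisfies $L(YY')\leq L(Y)+L(Y')$. Indeed, write $Y'=e^{\imath B}$ with the spectrum of $B$ in $[-\pi,\pi]$. Along $Ye^{\imath sB}$ there are analytic orthonormal eigenvectors $y_r(s)$. The arguments of the eigenvalues move at speeds $y_r^\dag By_r$, and $\sum_r|y_r^\dag By_r|\leq nL(Y')$. Also, $|x|\leq|e^{\imath x}-1|+|e^{\imath x}-1|^2$ on $[-\pi,\pi]$, so the Cauchy--Schwarz inequality gives
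\begin{equation}\label{len}
L(Y)\leq\sqrt{\frac{2(n-V(Y))}{n}}+\frac{2(n-V(Y))}{n}.
\end{equation}

\begin{remark}\label{old}
The criterion of \cite{SPR09} is $V(D_\ell)>\delta$ for all $\ell$, with $\Zb_N=I$. By (\ref{len}) it implies $L(D_\ell)\leq2\pi/n+4\pi^2/n^2$, and so $N\geq L(X_\infty)(n-2\pi)/(2\pi)$. For $X_\infty=\omega^{\lfloor n/2\rfloor}I$ we have $L(X_\infty)\geq\pi-\pi/n$, whence $N\geq n/2-4$.
\end{remark}

A universal plan could make long steps, let the state fall into an unknown spurious maximum, and correct the error later. The next two lemmas will show that this saves only a bounded number of stages.

A piecewise $C^1$ path in $\SU$ is \emph{ascending} if $V$ has positive derivative along it. A label $j$ is \emph{accessible} from $W$ if ascending paths from $W$ end arbitrarily close to $\omega^jI$. For $1\leq j\leq J$, put
\[
\theta_j=\frac{(2j-1)\pi}{n-2},\qquad s_j=(n-2)\cos\theta_j .
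\]
Since $4j<n$, we have $\psi_{j-1}<\theta_j<\psi_j<\pi/2$. Thus $\delta_*=s_1>\dots>s_J>0$.

\begin{lemma}\label{acc}
Let $n\geq5$ and let $W$ be non-critical. There are labels $j^-\leq j^+$, accessible from $W$, with the following properties.

(a) If $V(W)<s_J$, then $j^\pm=\pm J$. If $V(W)<s_1$, then $j^+\neq0$.

(b) If $\tr W=\rho e^{\imath\beta}$ with $\rho>0$ and $|\beta|<\pi/2$, then
\[
\psi_{j^+}\geq\beta-3\pi/n,\qquad\psi_{j^-}\leq\beta+3\pi/n .
\]

(c) If, in (b), $\rho<n-2$, then
\[
\pm\psi_{j^\pm}\geq\arccos\frac{\rho\cos\beta}{n-2}-\frac{3\pi}{n}.
\]
\end{lemma}

A \emph{run} of a plan is a sequence $Z_0=X_\infty,Z_1,\dots,Z_N$ such that, for each $\ell$, either an ascending path leads from $\Zb_\ell^\dag Z_{\ell-1}$ to $\Zb_\ell^\dag Z_\ell$, or these two matrices are the same critical point.

\begin{lemma}\label{real}
For every run and every $\eta>0$, there are a tuning and times $0<t_1<\dots<t_N$ such that the execution that switches at $t_1,\dots,t_{N-1}$ satisfies $\|Z(t_\ell)-Z_\ell\|<\eta$ for all $\ell$.
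\end{lemma}

Fix a universal plan for $X_\infty\neq I$. We shall prove that $N\geq\frac12\sqrt n\,L(X_\infty)-O(1)$, where all implied constants are absolute. We may assume that $n$ is large and that $N\leq2\sqrt n$. Initial stages for which $\Zb_\ell^\dag X_\infty$ is critical leave the state at $X_\infty$, and we omit them from the numbering.

\emph{Step 1: two runs.} Take a small $\eta>0$ and set $j_0=0$. We build a run as follows. Stage $\ell$ starts at a non-critical point $\Zb_\ell^\dag Z_{\ell-1}$ within $\eta$ of $\omega^{j_{\ell-1}}D_\ell$. We select an accessible label $j_\ell$ and ascend to within $\eta$ of $\omega^{j_\ell}I$. The endpoints of ascending paths form an open set and the critical set is nowhere dense, so the next starting point can also be made non-critical.

For small $\eta$, Lemma~\ref{real} and Theorem~\ref{conv} turn this run into an $\epsilon$-accurate execution with limit $\omega^{j_N}\Zb_N$. Therefore $\omega^{j_N}\Zb_N=I$, however the labels were selected.

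We build two such runs, with labels $j_\ell$ and $j'_\ell$, and put $w_\ell=\pi|j_\ell-j'_\ell|/n$. Then $w_0=w_N=0$. We apply Lemma~\ref{acc} with the traces
\[
\omega^{j_{\ell-1}}\tr D_\ell,\qquad\omega^{j'_{\ell-1}}\tr D_\ell
\]
in place of those of the actual starting points, and with $\kappa=10/n$ in place of $3\pi/n$. This is legitimate for small $\eta$, because there are finitely many such traces and the hypotheses of (a)--(c) are open conditions.

Call stage $\ell$ \emph{good} if both traces have positive real part. They then have a common modulus $\rho_\ell$, and arguments $\beta^-\leq\beta^+$ in $(-\pi/2,\pi/2)$ with $\beta^+-\beta^-=2w_{\ell-1}$. The run with argument $\beta^+$ selects its label $j^+$, and the other run selects its label $j^-$. Let $\psi^+$ and $\psi^-$ be the corresponding angles. By (b),
\[
\sigma_\ell^+=\psi^+-\beta^++\kappa,\qquad\sigma_\ell^-=\beta^--\psi^-+\kappa
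\]
are non-negative. Since $\psi^+-\psi^-\leq2w_\ell$,
\begin{equation}\label{slack}
0\leq\sigma_\ell^++\sigma_\ell^-\leq2(w_\ell-w_{\ell-1}+\kappa).
\end{equation}

At a stage that is not good, one run may select either of $\pm J$ by (a), and we arrange that $w_\ell\geq\pi J/n$. After the last such stage, (\ref{slack}) would give $w_N\geq\pi J/n-20/\sqrt n>0$. Hence every stage is good. By (\ref{slack}) and $w_N=0$, we have $w_\ell\leq N\kappa$ for all $\ell$.

\emph{Step 2: the phases.} Let $\beta_\ell$ be the argument belonging to the first run. Summing (\ref{slack}) gives
\begin{equation}\label{phase}
\sum_\ell|\beta_\ell-\psi_{j_\ell}|\leq3N\kappa=O(n^{-1/2}).
\end{equation}

\emph{Step 3: the moduli.} Put $e_\ell=\max(0,n-2-\rho_\ell)$ and $c_\ell=1-e_\ell/(n-2)\in(0,1]$. We claim that
\begin{equation}\label{cosine}
\cos(w_\ell+\kappa)\leq c_\ell\cos w_{\ell-1}.
\end{equation}
If $e_\ell=0$, this follows from (\ref{slack}). Otherwise, let $\lambda(\beta)=\arccos(c_\ell\cos\beta)$. This function is even, and it is convex on $(-\pi/2,\pi/2)$ because $\lambda''=c_\ell(1-c_\ell^2)\cos\beta/\sin^3\lambda$. By (c),
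\[
2w_\ell+2\kappa\geq\lambda(\beta^+)+\lambda(-\beta^-)\geq2\lambda(w_{\ell-1}),
\]
which proves (\ref{cosine}). Taking logarithms and using $w_0=w_N$, we get
\begin{align*}
\sum_\ell\frac{e_\ell}{n-2}&\leq-\sum_\ell\log c_\ell\leq\sum_\ell\log\frac{\cos w_\ell}{\cos(w_\ell+\kappa)}\\
&\leq N\kappa\tan((N+1)\kappa)=O(1/n).
\end{align*}
Thus $\sum_\ell e_\ell=O(1)$.

\emph{Step 4: the distance covered.} Let $Y_\ell=\omega^{j_{\ell-1}-j_\ell}D_\ell$. Then $Y_N\cdots Y_1=\omega^{-j_N}\Zb_N^\dag X_\infty=X_\infty$. The unitary matrix $e^{-\imath(\beta_\ell-\psi_{j_\ell})}Y_\ell$ has trace $\rho_\ell\geq n-2-e_\ell$. By (\ref{len}),
\[
L(Y_\ell)\leq|\beta_\ell-\psi_{j_\ell}|+\frac{2+e_\ell/2}{\sqrt n}+\frac{4+2e_\ell}{n}.
\]
Summing, and using (\ref{phase}) and Step~3, we obtain $L(X_\infty)\leq(2N+O(1))/\sqrt n$. This proves the first main result.

\begin{theorem}\label{main1}
There is an absolute constant $C_0$ with the following property. Let $n\geq5$, let (\ref{sys}) be any controllable system, and let $X_\infty=e^A\neq I$ with $A\in\su$. The least length $N(X_\infty)$ of a universal plan satisfies
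\[
\tfrac12\sqrt n\,L(X_\infty)-C_0\leq N(X_\infty)\leq\lceil\tfrac12\|A\|\rceil .
\]
In particular, $\lceil\frac\pi2\sqrt n\rceil$ translations suffice for every goal, and the goal $\omega^{\lfloor n/2\rfloor}I$ needs at least $\frac\pi2\sqrt n-C_0-1$.
\end{theorem}

\subsection{Plans adapted to the tuning}

Now let $n\geq2$ and fix a tuning. Define
\[
h(Y)=\#\{\,|j|\leq J:\ \omega^jY\in B_j\,\}.
\]
Suppose that $\omega^jY\in B_j$ and that, at some multiple of $T$, the state $Z$ is close to $Z'Y$. With the translation $\Zb=\omega^{-j}Z'$, the matrix $W$ starts in the open set $B_j$, so $Z(t)\to Z'$. Hence a factorization $X_\infty=Y_N\cdots Y_1$ with all $h(Y_\ell)>0$ gives a plan of length $N$. Such a factorization exists whenever the $N$-fold convolution $h^{*N}$ is positive at $X_\infty$.

By Theorem~\ref{conv}, almost every $W$ lies in exactly one set $B_{j(W)}$. Thus $\int h=1$, and $h\leq2J+1$ gives $\int h^2\leq2J+1$. Decompose $h=\sum_{s=0}^{n-1}h_s$ orthogonally, where
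\[
h_s(Y)=\frac1n\sum_{r=0}^{n-1}\omega^{-rs}h(\omega^rY),\qquad h_s(\omega Y)=\omega^sh_s(Y).
\]
Inserting the definition of $h$ and shifting $r$, we find that, almost everywhere,
\begin{equation}\label{hs}
h_s(Y)=\frac1n\sum_{r=0}^{n-1}\omega^{s(j(\omega^rY)-r)} .
\end{equation}
So $h_0=1$, and the numbers $\nu_s=\int|h_s|^2$ satisfy
\begin{equation}\label{nu}
\nu_s\leq1,\qquad\sum_{s\neq0}\nu_s\leq2J .
\end{equation}

An irreducible representation in which $\omega I$ acts as $\omega^s$ has dimension at least $\binom ns$. To see this, take any weight $\lambda\in\mathbb Z^n$, so that $\sum_a\lambda_a\equiv s$ modulo $n$. If $\lambda_a\geq\lambda_b+2$, moving one unit from $\lambda_a$ to $\lambda_b$ gives another weight, with a smaller sum of squares. We eventually reach a vector with $s$ ones and $n-s$ zeros, modulo $(1,\dots,1)$, and all its permutations are weights.

Plancherel's formula therefore gives $\int|h_s*h_s|^2\leq\nu_s^2/\binom ns$. By Cauchy--Schwarz, $|h_s^{*3}|\leq\nu_s^{3/2}\binom ns^{-1/2}$ everywhere. Also $h_s*h_{s'}=0$ for $s\neq s'$. With (\ref{nu}), we obtain
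\begin{equation}\label{three}
|h^{*3}-1|\leq\sum_{s\neq0}\nu_s\binom ns^{-1/2}\leq2\sum_{s=1}^J\binom ns^{-1/2}=:\gamma_n .
\end{equation}
We have $\gamma_n=0$ for $n\leq4$. Since $\binom n{s+1}\geq3\binom ns$ for $s<J$,
\[
\begin{array}{ll}
\gamma_n\leq\frac2{\sqrt5}<0.90,&5\leq n\leq8,\\[3pt]
\gamma_n\leq\frac2{\sqrt{10}}+\frac2{\sqrt{45}}<0.94,&10\leq n\leq12,\\[3pt]
\gamma_n\leq\frac2{\sqrt{13}}+\frac2{\sqrt{78}}+\frac2{\sqrt{286}}<0.91,&13\leq n\leq16,\\[3pt]
\gamma_n\leq\frac2{\sqrt{17}}+\frac2{\sqrt{136}}+\frac5{\sqrt{680}}<0.86,&n\geq17.
\end{array}
\]
For $n=9$ we have $\gamma_9=1$, and the middle sum in (\ref{three}) is at most $(\nu_1+\nu_8+4)/6$. There are only five labels, so for $s=1$ the nine roots of unity in (\ref{hs}) cannot all coincide. Hence $\nu_1$ is bounded away from $1$. In all cases $h^{*3}\geq c_0$ everywhere, with an absolute constant $c_0>0$.

In the same way, the set where $h*h=0$ has measure at most
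\[
\int|h*h-1|^2\leq2\sum_{s=1}^J\binom ns^{-1}\leq\frac3n .
\]
For $n\leq4$ this set is empty, since $h=1$ almost everywhere.

\begin{algorithm}
Draw $W_1,W_2$ independently from the Haar measure, and find $j_1=j(W_1)$ and $j_2=j(W_2)$ by integrating (\ref{aux}). Put $Y_1=\omega^{-j_1}W_1$, $Y_2=\omega^{-j_2}W_2$ and $Y_3=X_\infty Y_1^\dag Y_2^\dag$. Look for a label $j_3$ with $\omega^{j_3}Y_3\in B_{j_3}$. If there is none, draw again. Otherwise return
\[
\Zb_1=\omega^{-j_1}Y_3Y_2,\quad\Zb_2=\omega^{-j_2}Y_3,\quad\Zb_3=\omega^{-j_3}I .
\]
\end{algorithm}

The matrices $Y_1,Y_2$ have density $h$, so $h(Y_3)$ has expectation $h^{*3}(X_\infty)$. Each draw is therefore accepted with probability at least $c_0/(2J+1)$.

Call a plan \emph{stable} if $I$ is an asymptotically stable equilibrium of its last stage. This means that $\Zb_N^\dag$ is a local maximum of $V$, as it is in the plans above. A stable plan of length one has a scalar translation, so $\omega I$ is an equilibrium for it. We have proved the second main result.

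\begin{theorem}\label{main2}
Let $n\geq2$, and fix a controllable system (\ref{sys}) and a tuning. Every goal has a stable plan of length three that succeeds whenever the switching times are multiples of $T$ and the stages are long enough. Algorithm~1 finds one in $O(n)$ draws on average. Length two suffices for all goals if $n\leq4$, and outside a set of measure at most $3/n$ in general. No stable plan of length one succeeds for the goal $\omega I$.
\end{theorem}

\begin{remark}
Three translations also give exact arrival in finite time. Let $\Phi$ be the period map of (\ref{aux}), let $Z'=Z(T_3)$, and take a small closed ball in $B_{j_3}$ centered at $\omega^{j_3}Z'$. For large $q$, the map $W\mapsto\Phi^q(W)Z'$ sends this ball into itself, so it has a fixed point $W$ by Brouwer's theorem. Replacing $\Zb_3$ by $Z'W^\dag$ gives $Z(T_3+qT)=I$, after which the feedback is switched off.
\end{remark}

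\section{QUANTUM MECHANICAL EXAMPLE}

Take any controllable system (\ref{sys}) on $q\geq3$ qubits, so that $n=2^q$. Consider first the multiply controlled rotation
\[
X_\varphi=I_{n-2}\oplus\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix},
\]
for which $V(X_\varphi)=n-2+2\cos\varphi$. The gate $X_{\pi/2}$ is the $q$-qubit version of the C--NOT gate of \cite{SPR09}. It violates the condition $V>\delta$ as soon as $q\geq4$. However, $V\geq n-2>\delta_*$ along $0\leq\varphi\leq\pi/2$, so $X_{\pi/2}\in\mathcal U$. The untranslated feedback thus generates this gate for every $q$ and every tuning.

The angle $\pi/2$ is the exact threshold. If $\pi/2<\varphi<\pi$, then $X_\varphi$ is non-critical, and $V(X_\varphi)<\delta_*$ for large $q$. By Theorem~\ref{region}, some tuning then sends the tracking error to a spurious maximum.

Consider next the flip of a single qubit, $X_\infty=\imath\sigma_x\otimes I_{n/2}$. Here $L(X_\infty)=\pi/2$ and we can take $\|A\|=\frac\pi2\sqrt n$, so Theorem~\ref{main1} gives
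\[
N(X_\infty)=\tfrac\pi4\,2^{q/2}+O(1).
\]
Choosing another global phase for this goal does not change $L$, and so does not affect the lower bound. For ten qubits, the criterion of \cite{SPR09} needs more than $250$ translations by Remark~\ref{old}. The universal plan of Theorem~\ref{main1} has $26$, and Algorithm~1 returns three.

\section{CONCLUDING REMARKS}

For $n\geq5$ and a fixed tuning, the least length of a stable plan for the worst goal is two or three, and we have not decided which. The constant $C_0$ was not optimized, so the lower bound is informative only for large $n$. That bound concerns the fidelity $V$ and allows all tunings; restricting the gains or the amplitude of the reference might permit shorter universal plans. Finally, the results count stages and give no bound on their duration.

\appendix

We first recall the critical points of $V$ (see \cite{SPR09,FS,BCC}). We then prove Theorem~\ref{conv}, the two lemmas of Section~II, and Theorem~\ref{region}. The gradient $g(W)\in\su$ is defined by $\langle g(W),S\rangle=V(WS)$ for $S\in\su$. It is the traceless part of $(W^\dag-W)/2$.

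\begin{lemma}\label{crit}
The function $V$ has finitely many critical values. The point $\omega^jI$ is a non-degenerate maximum if $\cos\psi_j>0$, a non-degenerate minimum if $\cos\psi_j<0$, and not a local extremum if $\omega^j=\pm\imath$. At a non-scalar critical point the Hessian is indefinite and, if $n\geq5$, $V\leq\delta_*$.
\end{lemma}

\begin{proof}
The Hessian at a critical point $W$ is $S\mapsto V(WS^2)$. At $\omega^jI$ it equals $-\cos\psi_j\|S\|^2$. The function $S\mapsto V(\pm\imath e^S)$ is odd, analytic and not identically zero, so it has no local extremum at $0$.

At a non-scalar critical point, all eigenvalues have the same imaginary part. They are $e^{\imath\theta}$ and $-e^{-\imath\theta}$, with $|\theta|<\pi/2$ and multiplicities $n-p$ and $p$, where $0<p<n$. Moreover,
\[
(n-2p)\theta+p\pi\in2\pi\mathbb Z,\qquad V=(n-2p)\cos\theta .
\]
This forces $n\geq3$ and leaves finitely many values of $V$. In an eigenbasis, let $S$ be diagonal with one entry $\imath$ and all others $-\imath/(n-1)$. The Hessian takes either sign on such $S$, according to the block containing the entry $\imath$. If $p=1$, then $\theta$ is an odd multiple of $\pi/(n-2)$, so $V\leq\delta_*$. If $p\geq2$ and $n\geq5$, then $V\leq n-4\leq n-2-\frac{\pi^2}{2(n-2)}\leq\delta_*$.
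\end{proof}

We use the following consequence of the \L ojasiewicz inequality \cite[Theorem~3.2]{AMA}. Let $F$ be real analytic, and let $(x_i)$ be a relatively compact sequence such that, for some $c>0$,
\begin{equation}\label{ama}
F(x_{i+1})-F(x_i)\geq c\,\|\nabla F(x_i)\|\,\|x_{i+1}-x_i\|,
\end{equation}
with $x_{i+1}=x_i$ whenever the left side vanishes. Then $(x_i)$ converges. The proof in \cite{AMA} is local, so it applies on analytic manifolds.

Step~2 below follows the usual argument for strict saddles \cite{Lee}. Step~3 is needed when $4$ divides $n$. It borrows the ideas of limiting secants and of blow-up from the study of gradient flows \cite{KMP,AHW}.

\medskip\noindent\emph{Proof of Theorem~\ref{conv}.}
Write (\ref{aux}) as $\dot W=WK(t)g(W)$, where $K(t)=\sum_kf_k^2S_k(t)\langle S_k(t),\cdot\rangle$. We use only that $K$ is smooth, periodic and positive semidefinite, and that $\Gamma=\int_0^TK$ is positive definite, which follows from regularity. The proof thus also covers the gradient flow, $K=\mathrm{Id}$. The constants $c,C>0$ may change from line to line.

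\emph{Step 1: convergence.} Over one period, let $\Delta=\int\langle Kg,g\rangle$ be the increase of $V$, let $\Lambda=\int\|Kg\|$ be the length travelled, and let $g_0$ be the initial gradient. By Cauchy--Schwarz, $\Lambda\leq C\sqrt\Delta$. Since $\|g-g_0\|\leq C\Lambda$, the triangle inequality gives $\langle\Gamma g_0,g_0\rangle^{1/2}\leq\sqrt\Delta+C\Lambda$. Hence
\begin{equation}\label{ascent}
\Delta\geq c\,(\|g_0\|^2+\Lambda^2).
\end{equation}
So the orbits of the period map $\Phi$ satisfy (\ref{ama}) and converge. Since $\Delta\to0$, the limit is critical and the whole solution converges to it.

Around a non-degenerate maximum, a small component of a superlevel set of $V$ is positively invariant and contains no other critical point. It is therefore attracted, whatever the tuning and the initial time. It follows that each $B_j$ is open.

\emph{Step 2: points with a positive Hessian direction.} Let $Q$ be the Hessian operator at such a point. The linearized equation is $\dot y=K(t)Qy$; let $M$ be its monodromy. The proof of (\ref{ascent}), applied to $q(y)=\frac12\langle Qy,y\rangle$, gives
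\[
q(My)-q(y)\geq c\|Qy\|^2\geq c'q(y)
\]
with $c'>0$. Thus $q(M^iy)$ grows geometrically if $q(y)>0$, and $M$ has an eigenvalue of modulus greater than one. By the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, the points whose forward orbits stay in a suitable neighborhood lie in a $C^1$ disc of positive codimension. Countably many such neighborhoods cover these critical points, and $\Phi$ is a diffeomorphism. So the set they attract is null.

\emph{Step 3: the points $\pm\imath I$.} Use the chart $W=\pm\imath e^{\pm\imath x}$, with $x$ Hermitian and traceless. Then $V=-\tr\sin x=P(x)+O(|x|^5)$, where $P(x)=\frac16\tr x^3$. We first show that, near $0$,
\begin{equation}\label{loj}
|x|\,|V|\leq C\|g\|^2 .
\end{equation}
Let $a_r$ be the eigenvalues of $x$, and put $b=\max|a_r|$ and $\eta=b-\min|a_r|$. Then $\|g\|\geq c(\cos(b-\eta)-\cos b)\geq cb\eta$. Since $\sum a_r=0$, we have $V=\sum_r\phi(a_r)$ for the odd function $\phi(a)=a\cos b-\sin a$. It satisfies $|\phi(b)|\leq b^3$, and $|\phi'|\leq b\eta$ on $[b-\eta,b]$. Write $a_r=\epsilon_r|a_r|$ with $\epsilon_r=\pm1$, and let $\sigma=\sum\epsilon_r$. Then $|V|\leq|\sigma|b^3+nb\eta^2$ and $|\sigma|b\leq n\eta$. As $|\sigma|\leq\sigma^2$, we get $|V|\leq(n^2+n)b\eta^2$, which proves (\ref{loj}).

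From now on, norms and gradients in the chart refer to the inner product $\langle\Gamma^{-1}\cdot,\cdot\rangle$. The smooth map $\Phi$ then reads
\[
\Phi(x)=x+\nabla P(x)+O(|x|^3).
\]
Let $x_i=r_iu_i$, with $r_i>0$ and $|u_i|=1$, be an orbit tending to $0$. Its values $V_i$ are negative and increase to $0$. By (\ref{ascent}) and (\ref{loj}),
\[
|x_{i+1}-x_i|\leq Cr_i^{-1/2}\big(\sqrt{|V_i|}-\sqrt{|V_{i+1}|}\big).
\]
Summing until the radius first drops below $r_i/2$ gives $r_i^{3/2}\leq C\sqrt{|V_i|}$. Hence $P(u_i)\leq-c$ for large $i$.

Let $p_i$ be the gradient at $u_i$ of the restriction of $P$ to the unit sphere. Then
\begin{align*}
r_{i+1}&=r_i+3P(u_i)r_i^2+O(r_i^3),\\
u_{i+1}&=u_i+r_ip_i+O(r_i^2),
\end{align*}
and so $P(u_{i+1})-P(u_i)\geq\frac12r_i|p_i|^2-Cr_i^3$. Consider $F(\varrho,u)=P(u)-\varrho^2$ at the points $(\sqrt{r_i},u_i)$, and put $b_i=|p_i|+\sqrt{r_i}$. For large $i$, the increment of $F$ is at least $cr_ib_i^2$, its gradient is at most $Cb_i$, and the step is at most $Cr_ib_i$. Thus (\ref{ama}) holds, and $u_i$ converges.

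Now fix any unit vector $u$. The Hessian $Q_u$ of $P$ at $u$ is the form $y\mapsto\tr(uy^2)$. The two largest eigenvalues of $u$ have a positive sum, because $u\neq0$ is traceless and $n\geq4$. Taking $y$ to be the Pauli matrix $\sigma_x$ on the corresponding eigenvectors shows that the top eigenvalue of $Q_u$ is positive. Let $\Pi$ be the projection on its eigenspace, and let
\[
\mathcal N_u=\{x:\ 0<|x|<\epsilon,\ \big|x/|x|-u\big|<\epsilon\}.
\]
For $x,x'\in\mathcal N_u$, $d=x-x'$ and $r=(|x|+|x'|)/2$, we have
\[
\Phi(x)-\Phi(x')=d+r\,(Q_u+O(\epsilon))\,d .
\]
If $\epsilon=\epsilon(u)$ is small, this preserves the cone $|\Pi d|\geq|d-\Pi d|$ and does not decrease $|\Pi d|$ on it. Consider the Borel set of points whose orbits stay in $\mathcal N_u$ and tend to $0$. It meets each line parallel to a top eigenvector at most once, so it is null by Fubini's theorem. Finitely many of the caps of radius $\epsilon(u)$ cover the sphere. Since $u_i$ converges, every non-zero orbit tending to $0$ eventually stays in one of the corresponding sets $\mathcal N_u$. So $\pm\imath I$ attract a null set, and Lemma~\ref{crit} completes the proof.\hfill$\blacksquare$

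\medskip
The next lemma separates the maxima from one another. It reflects the known fact that the traces of $\SU$ fill a hypocycloid \cite{Kai}; we give a direct proof.

\begin{lemma}\label{bar}
If $1\leq i\leq J$, $W\in\SU$ and $|\Im\tr W|=n\sin\theta_i$, then $V(W)\leq s_i$.
\end{lemma}

\begin{proof}
Put $\theta=\theta_i$. Replacing $W$ by $W^\dag$ if necessary, assume that $\Im\tr W=n\sin\theta$. Write the eigenvalues as $e^{\imath(\theta+x_r)}$ with $|x_r|\leq\pi$. Since $n\theta=(2i-1)\pi+2\theta$,
\begin{equation}\label{det}
\textstyle\sum_rx_r\equiv\pi-2\theta\pmod{2\pi}.
\end{equation}
Let $b=\sum_r(1-\cos x_r)$. The hypothesis gives $\sum_r\sin x_r=b\tan\theta$, and then $V(W)=n\cos\theta-b/\cos\theta$. If $V(W)>s_i$, then $b<2\cos^2\theta$, so $b=1-\cos y$ with $0\leq y<\pi-2\theta$.

On $[0,\pi]$, $x-\sin x$ is a convex function of $1-\cos x$, with derivative $\tan(x/2)$. It vanishes at $0$ and is therefore superadditive. Hence $\sum_r|x_r-\sin x_r|\leq y-\sin y$, and
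\[
\textstyle|\sum_rx_r|\leq y-\sin y+(1-\cos y)\tan\theta .
\]
The right side increases strictly with $y$ and equals $\pi-2\theta$ at $y=\pi-2\theta$. This contradicts (\ref{det}).
\end{proof}

We also need the curve
\[
E(\theta)=\diag(e^{\imath\theta},\dots,e^{\imath\theta},e^{-\imath(n-1)\theta}),
\]
which passes through $\omega^jI$ at $\theta=\psi_j$. The derivative of $V(E(\theta))$ is $-2(n-1)\sin\frac{n\theta}2\cos\frac{(n-2)\theta}2$. It vanishes at the $\psi_j$, where $V=n\cos\theta$, and at the odd multiples of $\pi/(n-2)$, where $V=(n-2)\cos\theta$. This has two consequences. First, all local minima of $V$ are joined by an arc on which $V<0$. Second, since the local maxima of $V$ are strict,
\begin{equation}\label{edge}
\min_{|\theta|\leq\psi_q}V(E(\theta))=s_q,\qquad1\leq q\leq J .
\end{equation}

\noindent\emph{Proof of Lemma~\ref{acc}.}
With the conventions $s_0=\infty$ and $s_{J+1}=-\infty$, define $q$ by $s_{q+1}\leq V(W)<s_q$. There is an ascending path $\gamma$ from $W$ to a regular level $c$ with $0<c<s_q$. If $V(W)\geq0$, a short arc will do. Otherwise, take a short ascending arc to a point whose gradient trajectory tends to a local maximum, and follow that trajectory. Such points are dense by the proof of Theorem~\ref{conv}. Let $\mathcal C$ be the component of $\{V>c\}$ on whose boundary $\gamma$ ends.

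\emph{Step 1: every local maximum in $\mathcal C$ has an accessible label.} Each component of $\{V\leq c\}$ contains a local minimum, so this set is connected. Hence the complement of $\mathcal C$ is connected. Since $\SU$ is simply connected, the Mayer--Vietoris sequence shows that $\partial\mathcal C$ is connected.

Let $\omega^jI\in\mathcal C$, and let $A=\imath\diag(1,-1,\dots,1,-1)$, with a final zero if $n$ is odd. Along $\omega^je^{sA}$, $0<s<\pi$, the function $V$ has negative derivative and becomes negative. The reversed curve therefore ascends from $\partial\mathcal C$ towards $\omega^jI$. Take a collar $\partial\mathcal C\times[c-\eta,c+\eta]$ whose second coordinate is $V$. The path $\gamma$ meets its bottom and the reversed curve meets its top. As $\partial\mathcal C$ is connected, an ascending path in the collar joins these two points.

\emph{Step 2: choice of the labels.} The set $\mathcal C$ contains a local maximum $\omega^jI$. If $|j|\leq q$, then by (\ref{edge}) it contains $\omega^{\pm q}I$, and we put $j^\pm=\pm q$. If $|j|>q$, we put $j^+=j^-=j$. This gives (a).

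\emph{Step 3: the estimates.} Let $q<i\leq J$. Then $V>s_i$ on the connected set $(\gamma\cup\mathcal C)\setminus\{W\}$. By Lemma~\ref{bar}, $\Im\tr W$ and $n\sin\psi_j$ lie weakly on the same side of each of the numbers $\pm n\sin\theta_i$.

Suppose that $j^+\geq0$. If $j^+=J$, then $\beta<\pi/2\leq\psi_J+2\pi/n$. Otherwise take $i=j^++1>q$. Then $\Re\tr W\geq s_i$ and $\Im\tr W\leq n\sin\theta_i$. The number $z_i=s_i+\imath n\sin\theta_i$ is within distance $2$ of $ne^{\imath\theta_i}$, so
\[
\beta\leq\arg z_i\leq\theta_i+\pi/n\leq\psi_{j^+}+3\pi/n .
\]
By symmetry, $\beta\geq\psi_{j^-}-3\pi/n$ when $j^-\leq0$. This proves (b) if $|j|\leq q$.

If $j>q$, we also have $n\sin\beta\geq\Im\tr W\geq n\sin\theta_j$. Hence $\beta\geq\theta_j\geq\psi_j-2\pi/n$, which completes (b). Moreover, $\rho\geq|z_j|>n-2$, so (c) is vacuous. The case $j<-q$ is symmetric.

It remains to prove (c) when $j^\pm=\pm q$. If $q<J$, then $\rho\cos\beta\geq s_{q+1}$, so the arccosine in (c) is at most $\theta_{q+1}\leq\psi_q+2\pi/n$. If $q=J$, it is at most $\pi/2\leq\psi_J+2\pi/n$.\hfill$\blacksquare$

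\medskip\noindent\emph{Proof of Lemma~\ref{real}.}
Let $\mathcal O=\{U^\dag H_1U:U\in\SU\}$. By irreducibility of the adjoint representation, $\mathcal O$ spans $\su$ and has barycenter $0$. For $S\in\mathcal O$, put $F_S(W)=V(WS)WS$. A \emph{word} is a finite composition of positive-time flows of these vector fields.

\emph{Step 1: words approximate ascending paths.} Let $0\neq g\in\su$. We claim that the convex cone generated by the vectors $\langle g,S\rangle S$, $S\in\mathcal O$, contains the open half-space $\langle g,\cdot\rangle>0$. By duality, it suffices to show that any $\xi$ with $\langle g,S\rangle\langle\xi,S\rangle\geq0$ on $\mathcal O$ is a multiple of $g$; the multiple is then non-negative.

Westwick's theorem \cite{Wes} states that $\{\tr(AU^\dag BU):U\text{ unitary}\}$ is convex for Hermitian $B$ and arbitrary $A$. So the planar set
\[
\{(\langle g,S\rangle,\langle\xi,S\rangle):S\in\mathcal O\}
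\]
is convex. If $g$ and $\xi$ are independent, this set spans the plane and has barycenter $0$, so it is a neighborhood of $0$. It then contains a point whose coordinates have opposite signs. This proves the claim.

At each point of an ascending path $\gamma$, the velocity is therefore a positive combination of finitely many vectors $F_S(\gamma)$ that span the tangent space. This property is open. A partition of unity gives, on each $C^1$ piece, a finite sum
\[
\textstyle\gamma'(s)=\sum_i\alpha_i(s)F_{S^{(i)}}(\gamma(s))
\]
with continuous $\alpha_i\geq0$. The first-order splitting scheme for this equation converges, so words map the initial point of $\gamma$ arbitrarily close to its endpoint.

Words are continuous and fix the critical points. Choosing them in the order $\ell=N,\dots,1$, we obtain one word for each stage whose successive application reproduces the run within $\eta/2$.

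\emph{Step 2: tunings approximate words.} List all the flows in these words in order, with directions $U_i^\dag H_1U_i$ and durations $\tau_i$. Put $f_1^2=2\sum_i\tau_i/T$. Suppose for a moment that $f_2=\dots=f_m=0$, and that $R$ is the step function equal to $U_i$ on consecutive intervals of length $\tau_i/f_1^2$. The execution that switches at the end of each word then reproduces the words exactly on $[0,T/2]$.

Since (\ref{sys}) is driftless and controllable, any two states can be joined in arbitrarily short time by smooth controls that vanish near both ends. Hence there is a smooth $T$-periodic trajectory $R$ that coincides with a given regular reference near $t=0$, and with the step function on $[0,T/2]$ outside a set of arbitrarily small measure. It is regular, because regularity depends only on the germ at $0$. Finally, take $f_2,\dots,f_m$ small and non-zero. Since $\|S_k(t)\|=\|H_k\|$ for every reference, these changes perturb the vector field arbitrarily little in $L^1([0,T/2])$, uniformly in the state. Gronwall's inequality concludes the proof.\hfill$\blacksquare$

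\medskip\noindent\emph{Proof of Theorem~\ref{region}.}
The set $\mathcal U$ is positively invariant. By Theorem~\ref{conv} and Lemma~\ref{crit}, each solution starting in it tends to a local maximum. For a fixed initial time, the basins of these maxima are open and disjoint, and $\mathcal U$ is connected. So $\mathcal U$ lies in the basin of $I$.

If $W$ is non-critical and $V(W)<\delta_*$, Lemma~\ref{acc}(a) provides an accessible label $j\neq0$. Apply Lemma~\ref{real} with $N=1$, $\Zb_1=I$ and $X_\infty=W$. Together with Theorem~\ref{conv}, it gives a tuning for which $W\in B_j$.

Finally, let $\mathcal U'$ be an open set attracted to $I$ for every tuning, and suppose that $W\in\mathcal U'\setminus\mathcal U$. Then $W$ is non-critical, since critical points are equilibria. We cannot have $V(W)>\delta_*$, since every component of $\{V>\delta_*\}$ is positively invariant. So $\mathcal U'$ contains a non-critical point near $W$ with $V<\delta_*$, which contradicts the previous paragraph.\hfill$\blacksquare$

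\end{document}
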